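# A Second Threshold in the Random Cluster Graph Model: Probe Lower Bounds for Adaptive Low-Degree Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random cluster graph has $n$ vertices in $m$ hidden clusters, and its edge probabilities inside and between clusters differ by $\Delta$. We ask how many vertex pairs must be probed in order to see the clusters. For uniformly random clusters and edge probabilities in $[\frac14,\frac34]$, we answer this for adaptive algorithms whose expected output is a polynomial of polylogarithmic degree. Up to logarithmic factors, estimating whether two given vertices share a cluster takes $m^4/\Delta^4$ probes when $m^2/\Delta^2\ll n\ll m^2/\Delta^4$, while $m^2/\Delta^4$ probes suffice when $n\gg m^2/\Delta^4$. The lower bound can exceed, by a factor of nearly $m$, the number of probes with which exhaustive search finds all the clusters. For $n\gg m^2/\Delta^4$ we also give a fast algorithm that finds all the clusters with $O(nm\Delta^{-2}\log n)$ probes.

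## 1 Introduction

The *random cluster graph* model, also called the planted partition model, describes noisy similarity data. The vertex set $V=\{1,\dots,n\}$ is divided into *clusters* $V_1,\dots,V_m$. Independently for all pairs, a pair inside a cluster is an edge with probability $p$, and any other pair is an edge with probability $r<p$. The *clustering problem* asks for the clusters. We write $\Delta=p-r$, and we assume that $p$ and $r$ are known. In the *uniform model*, $m\ge2$ is known, $p,r\in[\frac14,\frac34]$, and every vertex $v$ picks its cluster $\sigma_v\in\{1,\dots,m\}$ independently and uniformly. Logarithms are to base 2. In informal statements, $\tilde O$, $\tilde\Omega$, $\ll$ and $\gg$ hide powers of $\log n$.

Shamir and Tsur [13] solved the clustering problem for almost equal clusters when $n\gg m^2/\Delta^2$. This is the Kesten–Stigum bound, which is now believed to be the limit of polynomial time. Their algorithm need not read the whole graph. It spends $\tilde O(m^4/\Delta^4)$ steps on finding a few vertices of a cluster, and after this is done for all clusters, each further vertex costs only $\tilde O(m/\Delta^2)$ steps.

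The first of these costs matters when each *probe*, namely each test of one pair, is an experiment or a question to a human. With unlimited computation it can be avoided: Mazumdar and Saha [9] showed that $\tilde O(nm/\Delta^2)$ probes suffice for the whole problem, and that this is optimal. They asked whether an efficient algorithm can do as well. The best efficient algorithms that we know of still pay the additive term $m^4/\Delta^4$ [10, 11].

We give evidence that this term is inherent, and we determine when it disappears. An unconditional lower bound for all polynomial time algorithms would imply $\mathrm P\ne\mathrm{NP}$. We therefore use the low-degree model, extended to allow adaptive probes.

A *probe algorithm* probes pairs one after another and then outputs a real number $X$. Its choices and its output may be arbitrary functions of its coins and of the earlier answers. It has *degree $D$* if the mean of $X$ over the coins is a polynomial of degree at most $D$ in the edge indicators of the whole graph. Bounds on the number of probes refer to the worst case, and we assume $E[X^2]<\infty$.

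A polynomial evaluated on a fixed set of pairs is such an algorithm. So is every unbiased estimator of a polynomial by adaptive sampling. For example, an algorithm may give each vertex $v$ a polynomial score $g_v$, and draw a few vertices with positive probabilities $\pi_v$ that depend on the earlier answers in any way. It may then evaluate a further polynomial for each drawn vertex, and weight it by $g_v/\pi_v$. Such steps can be nested.

Our lower bound already holds for a single pair of vertices. Let $x=\mathbf 1[\sigma_1=\sigma_2]-1/m$, and define the squared correlation
$$\operatorname{cor}(X)=\frac{E[Xx]^2}{E[X^2]\,E[x^2]},$$
with $\operatorname{cor}(0)=0$. Knowing the clusters gives the value 1.

**Theorem 1.1.** *Consider the uniform model with $n\ge3$. Let $D\ge1$, $L=2^{13}D^4\log n$ and $K\ge L$. A probe algorithm of degree $D$ that makes at most $Q$ probes satisfies*
$$\operatorname{cor}(X)\le\frac{2L}{K(m-1)}$$
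*in each of the following cases:*

1. *$m^2/\Delta^2\le n\le m^2/(K^2\Delta^4)$ and $Q\le m^4/(2K^2\Delta^4)$.*
2. *$\Delta^2\le1/K$ and $Q\le m^2/(K^2\Delta^4)$.*

Both bounds are attained within the same class, up to logarithmic factors.

**Theorem 1.2.** *For every constant $\delta>0$ there is a constant $C$ such that, in the uniform model, a non-adaptive probe algorithm of degree $O(\log n)$ achieves $\operatorname{cor}(X)\ge1-\delta$*

1. *with $O(m^4\Delta^{-4}\log n)$ probes, if $n\ge Cm^2\Delta^{-2}\log n$;*
2. *with $O(m^2\Delta^{-4}\log^2n)$ probes, if $n\ge Cm^2\Delta^{-4}\log^2n$.*

Thus, for small $\Delta$, low-degree algorithms have a second threshold at $n\approx m^2/\Delta^4$, that is, at cluster size $\sqrt n/\Delta^2$. Between the two thresholds the cost of one pair does not depend on $n$. At the second threshold it drops by a factor of about $m^2$.

In the range $m^2/\Delta^2\ll n\ll\min(m^3/\Delta^2,m^2/\Delta^4)$, the clustering problem is solvable in polynomial time, and it is solvable with $\tilde O(nm/\Delta^2)$ probes. By Theorem 1.1, a low-degree algorithm with that many probes fails even on one pair. This answers the question of Mazumdar and Saha negatively for such algorithms. At the lower end of the range, if $\Delta$ is polynomially small, algorithms of degree $n^{o(1)}$ need $n^{2-o(1)}$ probes, whereas exhaustive search needs $\tilde O(n^2/m)$.

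Above the second threshold the gap closes for the whole clustering problem. The following algorithm allows arbitrary cluster sizes and arbitrary $0\le r<p\le1$. Let $\omega=2.38$, so that two $\mu\times\mu$ matrices can be multiplied with $O(\mu^\omega)$ operations [3].

**Theorem 1.3.** *There is a constant $C$ with the following property. Suppose that a lower bound $k\ge C\Delta^{-2}\sqrt{n\log n}$ on the cluster sizes is given, and let $\mu=\lceil n/k\rceil$. Then, with probability $1-O(1/n)$, the clustering problem can be solved with $O(\mu\Delta^{-2}n\log n)$ probes and $O(\mu^{1+\omega}\Delta^{-4}\log^3n+m\Delta^{-2}n\log n)$ arithmetic operations.*

In the uniform model one can take $\mu=2m$. As an example, let $\Delta=m^{-1/4}$. For $m^{2.5}\le n\le m^{3-\epsilon}$, algorithms of degree $n^{o(1)}$ need $m^{5-o(1)}$ probes. For $n$ slightly above $m^3$, the whole graph can be clustered in time $\tilde O(m^{4.5})$.

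### 1.1 Previous Results

Table 1 compares the bounds for clusters of about equal size. The papers [9, 10, 11] state their probe bounds for a "faulty oracle", which is the case $p=1-r$. Mukherjee, Peng and Zhang [10] also allow unequal sizes, with $n/k$ in the place of $m$.

(a) Algorithms for the clustering problem.

| Paper | Requirement | Probes | Time |
|---|---|---|---|
| Shamir & Tsur [13] | $n\gg m^2/\Delta^2$ | $\tilde O(nm/\Delta^2+m^5/\Delta^4)$ | the same |
| Mazumdar & Saha [9] | $n\gg m/\Delta^2$ | $\tilde O(nm/\Delta^2)$ | superpolynomial |
| Peng & Zhang [11], also [10] | $n\gg m^2/\Delta^2$ | $\tilde O(nm/\Delta^2+m^4/\Delta^4)$ | polynomial |
| This paper | $n\gg m^2/\Delta^4$ | $\tilde O(nm/\Delta^2)$ | $\tilde O(nm/\Delta^2+m^{3.38}/\Delta^4)$ |

(b) Lower bounds.

| Paper | Algorithms | Range | Probes needed |
|---|---|---|---|
| Mazumdar & Saha [9] | all, for the clustering problem | | $\Omega(nm/\Delta^2)$ |
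| Luo & Gao [6], Chin et al. [2] | low degree | $m^2\ll n\ll m^2/\Delta^2$ | no number suffices |
| This paper | adaptive low degree | $m^2/\Delta^2\le n\ll m^2/\Delta^4$ | $\tilde\Omega(m^4/\Delta^4)$ |

Table 1: Bounds for clusters of about equal size.

The low-degree model for estimation is due to Schramm and Wein [12]. Its applications to the present model in [2, 6] concern the range below the Kesten–Stigum bound. Our bound concerns the range above it.

The closest earlier work on probes is about detecting a planted clique of size $k$. Mardia, Asi and Chandrasekher [7] gave a sublinear time algorithm. Mardia, Verchand and Wein [8] showed that non-adaptive low-degree tests need about $(n/k)^3$ probes. They suggested defining a restricted class of adaptive algorithms and proving lower bounds for it. A single clique raises the degrees of its vertices, while clusters of equal size leave no such trace. The fourth power in Theorem 1.1 reflects this difference.

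Our tool for adaptivity, Theorem 3.1, is a weighted relative of the Fourier growth bounds for decision trees of Tal [16] and of Sherstov, Storozhenko and Wu [14]. Those bounds correspond to coefficients $\pm1$ on a single level. They depend only on the number of probes, and we need a bound that depends on the shape of the probed graph. Martingale arguments for Fourier growth were used by Girish, Tal and Wu [4].

### 1.2 Outline of our approach

Let $H$ be the *probe graph*, whose edges are the probed pairs. The lower bound has three steps.

**Replacing the target.** Following [12], we construct a polynomial $U$ in the noise that has the same inner product as $x$ with every polynomial of degree $D$. Its coefficients are cumulants. An algorithm can correlate only with the monomials of $U$ that lie inside $H$.

**Removing adaptivity.** For fixed $H$, Parseval's identity bounds the sum of these monomials. An adaptive algorithm can steer $H$ towards monomials whose signs agree. We show that this gains at most a factor of $O(\log n)$ for each edge of a monomial.

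**Counting ears.** The cumulants vanish except on 2-connected graphs, and these are built by adding paths one at a time. Ignoring logarithms, a path of length $\ell$ has weight $\Delta^{2\ell}/m^{2\ell-2}$. Let $d$ be the maximum degree of $H$ and $\rho$ its spectral radius. The paths of length $\ell\ge2$ between two given vertices have total weight at most
$$\frac{d\Delta^4}{m^2}\left(\frac{\rho\Delta^2}{m^2}\right)^{\ell-2}.$$
So a successful algorithm needs $\rho\gtrsim m^2/\Delta^2$ or $d\gtrsim m^2/\Delta^4$. The first costs $m^4/\Delta^4$ probes, and the second is impossible when $n\ll m^2/\Delta^4$.

Each alternative gives an algorithm. The first gives a linear version of the imbalance amplification of Shamir and Tsur, and the second gives the counting of common neighbors.

The restriction in Theorem 1.1 should be kept in mind. The theorem does not formally cover algorithms whose expected output is only roughly a polynomial, and it cannot. By Theorem 1.2, $x$ itself is close to a low-degree polynomial of the whole graph, and exhaustive search computes $x$ with few probes.

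Section 2 collects known facts. Section 3 treats adaptivity, and Section 4 proves Theorem 1.1. Theorems 1.2 and 1.3 are proved in Sections 5 and 6.

## 2 Preliminaries

For a pair $e=\{u,v\}$, let $Y_e=Y_{uv}$ indicate that $e$ is an edge, and let $s_e=\mathbf 1[\sigma_u=\sigma_v]$. Given the clusters, $Y_e$ has mean $P_e=r+\Delta s_e$. We identify a set $\alpha$ of pairs with the graph that they form, and write $Y^\alpha=\prod_{e\in\alpha}Y_e$, and similarly for other variables. The number of neighbors of $v$ in a set $S$ is $d_S(v)$. The maximum degree of a graph $H$ is $d(H)$, and the operator norm of its adjacency matrix is $\rho(H)$. The Frobenius norm gives $\rho(H)\le\sqrt{2|H|}$.

The following is a form of Bonami's inequality [1].

**Lemma 2.1.** *Let $\xi_1,\dots,\xi_N$ be independent, of mean zero, and with values in $[-1,1]$. For all reals $z,a_1,\dots,a_N$ and every integer $q\ge1$,*
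$$E\Big[\Big(z+\sum_ia_i\xi_i\Big)^{2q}\Big]\le\Big(z^2+2q\sum_ia_i^2\Big)^q.$$

**Proof.** Let $N=1$. By convexity, the left side is at most
$$\tfrac12\big((z+a_1)^{2q}+(z-a_1)^{2q}\big)=\sum_{i=0}^q\binom{2q}{2i}z^{2q-2i}a_1^{2i}.$$
The claim follows from
$$\binom{2q}{2i}=\binom qi\prod_{j=1}^i\frac{2q-2j+1}{2j-1}\le\binom qi(2q)^i.$$
For $Z$ independent of $\xi_i$, this case gives $\|Z+a_i\xi_i\|_{2q}^2\le\|Z^2+2qa_i^2\|_q\le\|Z\|_{2q}^2+2qa_i^2$. The general case follows by induction. ∎

We use the Chernoff–Hoeffding bounds for sampling with and without replacement [5], and the following version for unbounded terms [17, Sections 2.5–2.6].

**Theorem 2.2.** *Let $X_1,\dots,X_N$ be independent, with $P[|X_i|>y]\le2e^{-y^2/a^2}$ for all $y\ge0$. Then $P[|\sum_i(X_i-E[X_i])|\ge h]\le2e^{-c_0h^2/(a^2N)}$ for all $h\ge0$, where $c_0>0$ is an absolute constant.*

The *joint cumulant* of $X_1,\dots,X_j$ is
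$$\kappa(X_1,\dots,X_j)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}E\Big[\prod_{i\in B}X_i\Big],\tag{1}$$
where $\pi$ ranges over the partitions of $\{1,\dots,j\}$. We need its standard properties (see [12]). It is multilinear. For $j\ge2$ it is unchanged by adding constants to the variables. It vanishes if the variables split into two nonempty families that are independent of each other. Finally,
$$E\Big[X_0\prod_{i\in\beta}X_i\Big]=\sum_{\alpha\subseteq\beta}\kappa\big(X_0,(X_i)_{i\in\alpha}\big)\,E\Big[\prod_{i\in\beta-\alpha}X_i\Big].\tag{2}$$

A multigraph is *separable* if its edges can be split into two nonempty sets that have at most one vertex in common. To *add an ear* is to add a path of new edges whose ends are two distinct old vertices and whose inner vertices, if any, are new.

**Theorem 2.3 (Whitney [18]).** *A non-separable multigraph without loops or isolated vertices can be built from any one of its edges by adding ears.*

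## 3 Adaptive probing

This section does not depend on the graph model. Let $(\xi_e)_{e\in I}$, with $|I|=N\ge2$, be independent variables of mean zero with values in $[-1,1]$. A *decision tree* reveals distinct variables one at a time. It chooses the next index, or decides to stop, according to the values seen so far. Let $H\subseteq I$ be the set of revealed indices. We use the convention $0/0=0$.

**Theorem 3.1.** *Let $\Lambda=16\lceil\log N\rceil$. For every decision tree and all real coefficients $(c_\alpha)_{\alpha\subseteq I}$,*
$$E\left[\frac{\big(\sum_{\alpha\subseteq H}c_\alpha\xi^\alpha\big)^2}{\sum_{\alpha\subseteq H}\Lambda^{|\alpha|}c_\alpha^2}\right]\le2.$$

**Proof.** We follow this ratio for all partial derivatives of the polynomial at once. We use a moment high enough to pay for a sum over all possible choices of the tree.

Let $q=\lceil\log N\rceil$. For $0\le t\le N$, let $H_t$ be the set revealed in the first $t$ steps, with $H_t=H$ once the tree has stopped. For $\beta\subseteq I$ define
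$$Z_t(\beta)=\sum_{\gamma\subseteq H_t-\beta}c_{\beta\cup\gamma}\,\xi^\gamma,\qquad b_t(\beta)=\sum_{\gamma\subseteq H_t-\beta}\Lambda^{|\gamma|}c_{\beta\cup\gamma}^2,\qquad R_t(\beta)=\frac{Z_t(\beta)^2}{b_t(\beta)}.$$
If $b_t(\beta)=0$ then $Z_t(\beta)=0$. We have $R_0(\beta)\le1$, and $R_t(\beta)\le2^N$ by the Cauchy–Schwarz inequality. Hence $M=\max_{t,\beta}E[R_t(\beta)^q]$ is finite.

Fix $\beta$ and condition on the first $t$ steps. They determine the next index $e$, if there is one. If there is none, or if $e\in\beta$, then $R_{t+1}(\beta)=R_t(\beta)$. Otherwise, with $\beta'=\beta\cup\{e\}$,
$$Z_{t+1}(\beta)=Z_t(\beta)+\xi_eZ_t(\beta'),\qquad b_{t+1}(\beta)=b_t(\beta)+\Lambda b_t(\beta').$$
The only quantity here that is still random is $\xi_e$, and it has its original distribution. By Lemma 2.1, the conditional expectation of $R_{t+1}(\beta)^q$ is at most
$$\left(\frac{Z_t(\beta)^2+2qZ_t(\beta')^2}{b_t(\beta)+\Lambda b_t(\beta')}\right)^q\le\max\Big(R_t(\beta),\frac{2q}{\Lambda}R_t(\beta')\Big)^q\le R_t(\beta)^q+8^{-q}R_t(\beta')^q.$$
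We bound $R_t(\beta')^q$ by $\sum_{i\in I}R_t(\beta\cup\{i\})^q$ and take expectations. This gives
$$E[R_{t+1}(\beta)^q]\le E[R_t(\beta)^q]+8^{-q}NM.$$
There are at most $N$ steps, and $8^{-q}\le N^{-3}$. Therefore $M\le1+M/N$, and so $M\le2$. The ratio in the theorem is $R_N(\emptyset)$, and its expectation is at most $M^{1/q}\le2$. ∎

## 4 The lower bound

Throughout this section we work in the uniform model with $n\ge3$, and $D\ge1$ is fixed. For a set of pairs $\alpha$ and a graph $H$ on $V$, define
$$\kappa_\alpha=\kappa\big(x,(P_e)_{e\in\alpha}\big),\qquad B(H)=\sum_{\alpha\subseteq H,\ |\alpha|\le D}(512\log n)^{|\alpha|}\kappa_\alpha^2.$$
Note that $\kappa_\emptyset=E[x]=0$.

The next lemma is an adaptive version of the cumulant bound of Schramm and Wein [12]. We phrase its proof in terms of a dual certificate, as Sohn and Wein do [15].

**Lemma 4.1.** *A probe algorithm of degree $D$, with output $X$ and probe graph $H$, satisfies $E[Xx]^2\le2E[X^2B(H)]$.*

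**Proof.** Let $\xi_e=(Y_e-P_e)/(P_e(1-P_e))$. Given the clusters $\sigma$, these variables are independent, and
$$E[\xi_e\mid\sigma]=0,\qquad E[Y_e\xi_e\mid\sigma]=1,\qquad|\xi_e|\le4.$$
Hence $E[Y^\beta\xi^\alpha\mid\sigma]$ equals $P^{\beta-\alpha}$ if $\alpha\subseteq\beta$, and equals 0 otherwise. Put $U=\sum_{|\alpha|\le D}\kappa_\alpha\xi^\alpha$. For $|\beta|\le D$, Equation (2) gives
$$E[Y^\beta U]=\sum_{\alpha\subseteq\beta}\kappa_\alpha E[P^{\beta-\alpha}]=E[xP^\beta]=E[Y^\beta x].$$
The mean of $X$ over the coins is a linear combination of these monomials $Y^\beta$, and the coins are independent of the clusters and the graph. Thus $E[Xx]=E[XU]$.

Now condition on $\sigma$, the coins, and the sequence of probes and answers. This determines $X$ and $H$. The variables $\xi_e$ with $e\notin H$ are still independent and of mean zero. Therefore $E[XU]=E[XU_H]$, where
$$U_H=\sum_{\alpha\subseteq H,\ |\alpha|\le D}\kappa_\alpha\xi^\alpha.$$

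Finally, condition only on $\sigma$ and the coins. Since $\xi_e$ determines $Y_e$, the algorithm is a decision tree on the $N=\binom n2$ variables $\xi_e/4$. Apply Theorem 3.1 with $c_\alpha=4^{|\alpha|}\kappa_\alpha$ for $|\alpha|\le D$, and $c_\alpha=0$ otherwise. As $16\Lambda=256\lceil\log N\rceil\le512\log n$, we obtain $E[U_H^2/B(H)]\le2$. By the Cauchy–Schwarz inequality,
$$E[XU_H]^2\le E[X^2B(H)]\cdot E[U_H^2/B(H)]\le2E[X^2B(H)].\qquad∎$$

The proof used only that the pairs are conditionally independent, with probabilities in $[\frac14,\frac34]$. So Lemma 4.1 holds for every such model and every bounded function $x$ of its hidden variables.

It remains to bound $B(H)$ for a fixed graph $H$. Let $\alpha^+$ be the multigraph formed by $\alpha$ and one extra edge $\{1,2\}$. Let $v(\alpha)$ be the number of its vertices other than 1 and 2. Cumulant estimates of the following kind appear in [6, 12].

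**Lemma 4.2.** *Let $1\le|\alpha|\le D$. If $\alpha^+$ is separable then $\kappa_\alpha=0$. Otherwise, $|\kappa_\alpha|\le(2D\Delta)^{|\alpha|}m^{-v(\alpha)-1}$.*

**Proof.** By multilinearity and invariance under adding constants, $\kappa_\alpha=\Delta^{|\alpha|}\kappa((s_e)_{e\in\alpha^+})$.

Suppose that the edges of $\alpha^+$ split into two nonempty sets with at most one common vertex. If there is no common vertex, the two families of variables $s_e$ are independent. If the common vertex is $u$, they are independent given $\sigma_u$. By the symmetry between clusters, the distribution of each family does not depend on $\sigma_u$, so again they are independent. In both cases the cumulant vanishes.

Otherwise $\alpha^+$ is connected. For a set $F$ of edges, $E[\prod_{e\in F}s_e]=m^{-\operatorname{rk}(F)}$, where $\operatorname{rk}(F)$ is the number of edges in a spanning forest of $F$. For any partition of the edges of $\alpha^+$, the spanning forests of the parts together connect all $v(\alpha)+2$ vertices. So every product in (1) is at most $m^{-v(\alpha)-1}$.

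The sum $\sum_\pi(|\pi|-1)!$ counts the ordered partitions in which the extra edge lies in the first part. Such a partition is determined by the index of the part of each edge of $\alpha$. The sum is therefore at most $(|\alpha|+1)^{|\alpha|}\le(2D)^{|\alpha|}$. ∎

**Lemma 4.3.** *Let $K\ge L=2^{13}D^4\log n$, and suppose that*
$$\Delta^2\le\frac1K,\qquad\rho(H)\le\frac{m^2}{K\Delta^2},\qquad d(H)\le\frac{m^2}{K^2\Delta^4}.\tag{3}$$
*Then $B(H)\le L/(Km^2)$.*

**Proof.** Put $\theta=512\log n\cdot(2D\Delta)^2=L\Delta^2/(4D^2)$ and $\tau=L/(4D^2K)$. Then $\tau\le1/(4D^2)$, and (3) says that
$$\theta\le\tau,\qquad\theta\rho(H)/m^2\le\tau,\qquad\theta^2d(H)/m^2\le\tau^2.$$

Give a path with $\ell$ edges the weight $\theta^\ell m^{-2(\ell-1)}$. We first bound the total weight of the paths of $H$ between two distinct vertices $u$ and $w$. There is at most one such path of length 1. Let $A$ be the adjacency matrix of $H$. For $\ell\ge2$, the number of such paths of length $\ell$ is at most
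$$(A^\ell)_{uw}=\langle A\mathbf 1_u,A^{\ell-2}A\mathbf 1_w\rangle\le d(H)\rho(H)^{\ell-2}.$$
Hence the total weight is at most
$$\theta+\frac{\theta^2d(H)}{m^2}\sum_{\ell\ge2}\Big(\frac{\theta\rho(H)}{m^2}\Big)^{\ell-2}\le\sum_{\ell\ge1}\tau^\ell\le2\tau.$$

Now let $\alpha$ give a nonzero term of $B(H)$. By Lemma 4.2 and Theorem 2.3, $\alpha^+$ is built from the extra edge by adding $j\ge1$ ears, which are paths in $H$. If their lengths are $\ell_1,\dots,\ell_j$, then $|\alpha|=\sum_i\ell_i$ and $v(\alpha)=\sum_i(\ell_i-1)$. By Lemma 4.2, the term of $\alpha$ is at most $m^{-2}$ times the product of the weights of its ears.

The first ear joins 1 and 2. Before any later ear is added, the earlier ears form a connected graph with fewer than $D$ edges. So there are at most $D^2$ choices for the ends of the next ear. Summing over the ears from the last to the first, and using $2\tau D^2\le\frac12$, we get
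$$B(H)\le\frac1{m^2}\sum_{j\ge1}2\tau\,(2\tau D^2)^{j-1}\le\frac{4\tau}{m^2}\le\frac{L}{Km^2}.\qquad∎$$

We obtain a Kesten–Stigum type bound for probe graphs of any shape. It places no explicit limit on the number of probes.

**Theorem 4.4.** *In the uniform model with $n\ge3$, let $K\ge L$. If a probe algorithm of degree $D$ always produces a probe graph for which (3) holds, then $\operatorname{cor}(X)\le2L/(K(m-1))$.*

**Proof.** Lemmas 4.1 and 4.3 give $E[Xx]^2\le2L\,E[X^2]/(Km^2)$. Moreover, $E[x^2]=(m-1)/m^2$. ∎

**Proof (Theorem 1.1).** We check (3) and apply Theorem 4.4.

In the first case, the two bounds on $n$ imply $\Delta^2\le1/K^2\le1/K$. Moreover, $d(H)\le n\le m^2/(K^2\Delta^4)$ and $\rho(H)\le\sqrt{2Q}\le m^2/(K\Delta^2)$.

In the second case, $d(H)\le Q\le m^2/(K^2\Delta^4)$. Since $m\ge2$, also $\rho(H)\le\sqrt2\,m/(K\Delta^2)\le m^2/(K\Delta^2)$. ∎

## 5 Estimators of low degree

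We now show that neither of the two conditions on $H$ in (3) can be dropped. We remain in the uniform model, and in this section $K\ge3$ is arbitrary. Since $1-\operatorname{cor}(X)=\min_aE[(aX-x)^2]/E[x^2]$ and $E[x^2]\ge1/(2m)$,
$$1-\operatorname{cor}(X)\le2m\,E[(X-x)^2].\tag{4}$$

The first estimator follows the imbalance amplification of [13]. It passes through a sequence of fresh vertex sets, with real weights in the place of winners and losers. Let
$$l=\lceil Km^2/\Delta^2\rceil,\qquad J=\lceil\log(m/\Delta^2)\rceil,\qquad g=l\Delta/m,\qquad a_{uv}=Y_{uv}-r-\Delta/m.$$

> Amplify($G$):
>
> 1. Let $W_0=\{1\}$ and $y_0(1)=1$. Fix disjoint sets $W_1,\dots,W_J\subseteq V-\{1,2\}$ of size $l$.
> 2. **For** $t=1,\dots,J$ and each $v\in W_t$, let $y_t(v)=g^{-1}\sum_{w\in W_{t-1}}a_{vw}\,y_{t-1}(w)$.
> 3. **Return** $X=\Delta^{-1}\sum_{w\in W_J}a_{2w}\,y_J(w)$.

**Lemma 5.1.** *If $n\ge Jl+2$, then procedure Amplify has degree $J+1$, makes at most $Jl^2$ probes, and satisfies $E[(X-x)^2]\le5/(Km)$.*

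**Proof.** The degree is clear, and the number of probes is $2l+(J-1)l^2\le Jl^2$.

Let $\phi_v\in\mathbb R^m$ have coordinates $\mathbf 1[\sigma_v=i]-1/m$. Then $|\phi_v|\le1$, $x=\langle\phi_1,\phi_2\rangle$ and $E[a_{uv}\mid\sigma]=\Delta\langle\phi_u,\phi_v\rangle$. For a fixed vector $z$ whose coordinates sum to zero,
$$E[\langle\phi_v,z\rangle\phi_v]=z/m,\qquad E[\langle\phi_v,z\rangle^2]=|z|^2/m.$$
Define the vector of imbalances $z_t=\sum_{v\in W_t}y_t(v)\phi_v$, so that $z_0=\phi_1$. Let $u_t=E[\sum_{v\in W_t}y_t(v)^2]$.

Condition on the clusters of the vertices in $W_0,\dots,W_{t-1}$ and on the pairs among these vertices. The variables $(\sigma_v,y_t(v))$, $v\in W_t$, are then independent. Given also $\sigma_v$, the variable $y_t(v)$ has mean $g^{-1}\Delta\langle\phi_v,z_{t-1}\rangle$ and variance at most $\frac14g^{-2}\sum_wy_{t-1}(w)^2$. So the conditional mean of $z_t$ is $lg^{-1}\Delta z_{t-1}/m=z_{t-1}$. Thus $z_t$ is a martingale, and by independence $E[|z_t-z_{t-1}|^2]\le u_t$. Since $l/g^2\le1/K$, we also get
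$$u_t\le h\,E[|z_{t-1}|^2]+\frac{u_{t-1}}{4K},\qquad\text{where }h=\frac{\Delta^2}{Km}.$$

We claim that for $0\le t\le J$,
$$u_t\le(4K)^{-t}+4h\qquad\text{and}\qquad E[|z_t-z_0|^2]\le3/K.$$
Both hold for $t=0$. If they hold up to $t-1$, then $E[|z_{t-1}|^2]\le1+3/K\le2$, and the recursion gives the bound on $u_t$. Since $m/\Delta^2\ge8$, we have $J\le m/(2\Delta^2)$. Hence
$$E[|z_t-z_0|^2]\le\sum_{i=1}^tu_i\le\frac1{4K-1}+4Jh\le\frac3K.$$

Finally, condition on all clusters and on the pairs that do not contain the vertex 2. Then $X$ has mean $\langle\phi_2,z_J\rangle$ and variance at most $\sum_wy_J(w)^2/(4\Delta^2)$. Also $(4K)^{-J}\le K^{-1}2^{-J}\le h$, so $u_J\le5h$. Therefore
$$E[(X-x)^2]\le\frac{E[|z_J-z_0|^2]}m+\frac{u_J}{4\Delta^2}\le\frac3{Km}+\frac5{4Km}\le\frac5{Km}.\qquad∎$$

The second estimator probes only pairs that contain the vertex 1 or the vertex 2.

**Lemma 5.2.** *Let $q=2\lceil\log m\rceil$ and $l'=\lceil2Kq^2m^2/\Delta^4\rceil$. If $n\ge l'+2$, there is a non-adaptive algorithm of degree $2q$ that makes $2l'$ probes and satisfies $E[(X-x)^2]\le3/(Km)$.*

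**Proof.** Fix a set $W\subseteq V-\{1,2\}$ of size $l'$, and let
$$T=\frac m{l'\Delta^2}\sum_{w\in W}(Y_{1w}-r)(Y_{2w}-r),\qquad X=T^q-\frac1m.$$
Condition on $\sigma_1$ and $\sigma_2$. The terms of the sum are independent, have mean $\Delta^2s_{12}/m$, and lie in an interval of length at most 1. Lemma 2.1 gives
$$E[T^{2q}\mid\sigma_1,\sigma_2]\le\Big(s_{12}+\frac{2qm^2}{l'\Delta^4}\Big)^q\le\Big(s_{12}+\frac1{Kq}\Big)^q.$$

Note that $X-x=T^q-s_{12}$. If $s_{12}=0$, the conditional mean of $(X-x)^2$ is at most $(Kq)^{-q}\le1/(Km)$. If $s_{12}=1$, the conditional mean of $T^q$ is at least 1 by Jensen's inequality, as $q$ is even. So the conditional mean of $(X-x)^2$ is at most $e^{1/K}-1\le2/K$. The second case has probability $1/m$, and the lemma follows. ∎

**Proof (Theorem 1.2).** Take $K=\max(3,10/\delta)$. For large $C$, the assumption of the first part gives $J=O(\log n)$ and $n\ge Jl+2$. The assumption of the second part gives $q=O(\log n)$ and $n\ge l'+2$. Now apply (4) with Lemmas 5.1 and 5.2. ∎

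## 6 Clustering above the second threshold

In this section the clusters are fixed, and all have size at least $k$. Recall that $\mu=\lceil n/k\rceil$, so $m\le\mu$.

Comparing neighborhoods is a classical way to cluster (see, for example, [9]), and it would suffice for the probe bound of Theorem 1.3. To reduce the running time, we let the known part of each cluster double in every round. Once $t$ vertices of a cluster are known, testing a new vertex against them takes $t$ times fewer probes than testing it against one vertex. All rounds therefore have the same cost. The last step, which classifies a vertex by its degrees into small subclusters, is as in [13].

Let $c$ be a large constant. The index $t$ ranges over $1,2,4,\dots,t^*$, where $t^*$ is the largest power of 2 that is at most $\Delta^{-2}$. Define
$$n_t=\lceil c\mu t\log n\rceil,\qquad w_t=\Big\lceil\frac{c\mu^2\log n}{t\Delta^4}\Big\rceil,\qquad h_t=\frac{t\Delta^2w_t}{4\mu},\qquad s=\Big\lfloor\frac{c\log n}{4\Delta^2}\Big\rfloor.$$
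The assumption on $k$ gives $\mu^2\Delta^{-4}\log n\le4n/C^2$. We take $C$ large in terms of $c$, so that $n_t\le w_1\le n/2$ for all $t$.

> Solve($G$):
>
> 1. Order the vertices uniformly at random. Let $U_t$ be the first $n_t$ vertices and $W_t$ the last $w_t$ vertices. Write $f_t(v,S)=\sum_{w\in W_t}(Y_{vw}-r)(d_S(w)-r|S|)$.
> 2. Join distinct $u,v\in U_1$ if $f_1(v,\{u\})>h_1$. Call the connected components *classes*.
> 3. **For** $t=2,4,\dots,t^*$: let $S_i$ be the first $t$ vertices of class $i$. Add each $v\in U_t-U_{t/2}$ to the class $i$ that maximizes $f_t(v,S_i)$.
> 4. Let $S_i$ be the first $s$ vertices of class $i$. Add each $v\notin U_{t^*}$ to the class $i$ that maximizes $d_{S_i}(v)$.
> 5. **Output** the classes.

If a class is too small in Step 3 or Step 4, the algorithm stops with a failure.

**Lemma 6.1.** *Fix the order of the vertices. Let $S\subseteq V_i-W_t$ have size $t$, and let $v\notin S\cup W_t$. Then $E[f_t(v,S)]$ equals $t\Delta^2|V_i\cap W_t|$ if $v\in V_i$, and equals 0 otherwise. The probability that $f_t(v,S)$ differs from its expectation by $h_t$ or more is $O(n^{-5})$.*

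**Proof.** The terms of $f_t(v,S)$ are independent, and so are the two factors of each term. The first factor has mean $\Delta s_{vw}$, and the second has mean $t\Delta\mathbf 1[w\in V_i]$. This gives the expectation.

The first factor has absolute value at most 1. The mean of the second factor is at most $t\Delta\le\sqrt t$. By Hoeffding's inequality, the second factor deviates from its mean by more than $y$ with probability at most $2e^{-2y^2/t}$. So each term exceeds $y$ in absolute value with probability at most $2e^{-y^2/(9t)}$; for $y\le2\sqrt t$ this bound is trivial. By Theorem 2.2, the probability in the lemma is at most $2e^{-c_0h_t^2/(9tw_t)}$. Since $h_t^2/(tw_t)\ge\frac c{16}\log n$, this is $O(n^{-5})$ for large $c$. ∎

**Lemma 6.2.** *Algorithm Solve outputs the clusters with probability $1-O(1/n)$.*

**Proof.** Let $S_i^j$ be the first $j$ vertices of $V_i$. These sets depend on the order, but not on the edges. Consider the following failure events, in which expectations are conditional on the order.

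1. $|V_i\cap U_t|<\frac c2t\log n$ or $|V_i\cap W_t|<w_t/(2\mu)$, for some $i$ and $t$.
2. $f_1(v,\{u\})$ differs from its expectation by $h_1$ or more, for some distinct $u,v\in U_1$.
3. $f_t(v,S_i^t)$ differs from its expectation by $h_t$ or more, for some $i$, $t\ge2$ and $v\in U_t-U_{t/2}$.
4. $d_{S_i^s}(v)$ differs from its expectation by $\Delta s/2$ or more, for some $i$ and $v\notin U_{t^*}$.

Each event is a union of $O(n^2\log n)$ cases. The two intersections in event 1 have means at least $ct\log n$ and $w_t/\mu\ge c\log n$, respectively. By the Chernoff bound, event 1 has probability $O(1/n)$.

Fix an order for which event 1 does not happen. Then $S_i^t\subseteq U_{t/2}$ for $t\ge2$. Also $S_i^s\subseteq U_{t^*}$, because $t^*>\Delta^{-2}/2$. By Lemma 6.1, events 2 and 3 have probability $O(1/n)$. Each case of event 4 has probability at most $2e^{-\Delta^2s/2}=O(n^{-5})$, so event 4 also has probability $O(1/n)$.

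Suppose that none of the events happens. A score $f_t$ in events 2 and 3 has expectation at least $2h_t$ if $v$ belongs to the tested cluster, and expectation 0 otherwise. So it exceeds $h_t$ exactly in the former case. Hence the classes of Step 2 are the nonempty sets $V_i\cap U_1$. By induction, round $t$ of Step 3 uses the sets $S_i^t$ and ends with the classes $V_i\cap U_t$. Step 4 then uses the sets $S_i^s$. The degree $d_{S_i^s}(v)$ is above $(p+r)s/2$ if $v\in V_i$, and below this value otherwise. So every vertex is added to the correct class. ∎

**Proof (Theorem 1.3).** By Lemma 6.2, it remains to bound the cost when none of the failure events happens. We regard Step 2 as round $t=1$.

All pairs probed in round $t$ lie between $U_t$ and $W_t$, and
$$n_tw_t=O(\mu^3\Delta^{-4}\log^2n)=O(\mu n\log n).$$
The number of rounds is $1+\log t^*$, which is both $O(\Delta^{-2})$ and $O(\log n)$. Step 4 takes $O(nms)=O(m\Delta^{-2}n\log n)$ probes and operations. This gives the bound on the probes.

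The scores of Step 2 are entries of the product of an $n_1\times w_1$ matrix with its transpose. We cut the matrices into $\mu\times\mu$ blocks. There are $O(n_1^2w_1/\mu^3)$ block products, and they take $O(\mu^{1+\omega}\Delta^{-4}\log^3n)$ operations.

In a round of Step 3, the values $d_{S_i}(w)$ are computed with $O(mtw_t)=O(n_tw_t)$ operations. The scores are then entries of the product of a matrix with at most $n_t$ rows and $w_t$ columns with a $w_t\times m$ matrix. This requires $O(n_tw_t/\mu^2)$ block products, or $O(\mu^{1+\omega}\Delta^{-4}\log^2n)$ operations. Summing over the $O(\log n)$ rounds completes the proof. ∎

## References

[1] A. Bonami, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier **20** (1970), 335–402.

[2] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein, *Stochastic block models with many communities and the Kesten–Stigum bound*, arXiv:2503.03047, 2025.

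[3] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput. **9** (1990), 251–280.

[4] U. Girish, A. Tal, and K. Wu, *Fourier growth of parity decision trees*, Proc. 36th Computational Complexity Conference (CCC), 2021.

[5] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

[6] Y. Luo and C. Gao, *Computational lower bounds for graphon estimation via low-degree polynomials*, Ann. Statist. **52** (2024).

[7] J. Mardia, H. Asi, and K. A. Chandrasekher, *Finding planted cliques in sublinear time*, arXiv:2004.12002, 2020.

[8] J. Mardia, K. A. Verchand, and A. S. Wein, *Low-degree phase transitions for detecting a planted clique in sublinear time*, arXiv:2402.05451, 2024.

[9] A. Mazumdar and B. Saha, *Clustering with noisy queries*, arXiv:1706.07510, 2017.

[10] C. S. Mukherjee, P. Peng, and J. Zhang, *Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle*, arXiv:2202.08522, 2022.

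[11] P. Peng and J. Zhang, *Towards a query-optimal and time-efficient algorithm for clustering with a faulty oracle*, arXiv:2106.10374, 2021.

[12] T. Schramm and A. S. Wein, *Computational barriers to estimation from low-degree polynomials*, Ann. Statist. **50** (2022), 1833–1858.

[13] R. Shamir and D. Tsur, *Improved algorithms for the random cluster graph model*, Random Structures and Algorithms **31** (2007), 418–449.

[14] A. A. Sherstov, A. A. Storozhenko, and P. Wu, *An optimal separation of randomized and quantum query complexity*, Proc. 53rd Symposium on Theory of Computing (STOC), 2021.

[15] Y. Sohn and A. S. Wein, *Sharp phase transitions in estimation with low-degree polynomials*, Proc. 57th Symposium on Theory of Computing (STOC), 2025.

[16] A. Tal, *Towards optimal separations between quantum and randomized query complexities*, Proc. 61st Symposium on Foundations of Computer Science (FOCS), 2020.

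[17] R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.

[18] H. Whitney, *Non-separable and planar graphs*, Trans. Amer. Math. Soc. **34** (1932), 339–362.

## List of Symbols

| Symbol | Meaning | Section |
|---|---|---|
| $\Delta$ | $p-r$ | 1 |
| $\sigma_v$ | Cluster of the vertex $v$ | 1 |
| $x$ | $\mathbf 1[\sigma_1=\sigma_2]-1/m$ | 1 |
| $X$, $D$, $Q$ | Output, degree and number of probes of an algorithm | 1 |
| $\operatorname{cor}(X)$ | Squared correlation of $X$ with $x$ | 1 |
| $L$ | $2^{13}D^4\log n$ | 1 |
| $k$, $\mu$ | Lower bound on the cluster sizes, and $\lceil n/k\rceil$ | 1 |
| $H$ | Probe graph | 1.2 |
| $d(H)$, $\rho(H)$ | Maximum degree and spectral radius of $H$ | 2 |
| $Y_e$, $s_e$, $P_e$ | Edge indicator, same-cluster indicator and edge probability of $e$ | 2 |
| $\kappa_\alpha$ | Joint cumulant of $x$ and $(P_e)_{e\in\alpha}$ | 4 |
| $B(H)$ | Weighted sum of $\kappa_\alpha^2$ over subgraphs of $H$ with at most $D$ edges | 4 |
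| $\alpha^+$ | $\alpha$ with an extra edge $\{1,2\}$ | 4 |
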